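\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\rva}{\mathbf{a}}
\newcommand{\bpi}{{\boldsymbol{\pi}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{One Pointwise Inequality Yields the Global Optimality Bound\\ for Multi-Agent PPO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Yang, Wang and Lee (2023) bound the global optimality gap of a multi-agent PPO algorithm with log-linear policies in cooperative Markov games. We derive their bound in about a page, by summing one pointwise inequality over agents and iterations. The argument needs no auxiliary policies and no mirror descent analysis. It also bypasses an invalid step in the original proof, and it determines the constant hidden in the original statement. Under the original hypotheses this constant is at most linear in the radius $R$ of the parameter set. A three-action example shows that linear growth is necessary, so the statement is false if the constant is read as absolute. The absolute constant $\sqrt2$ of the original calculation is recovered whenever the conclusion of the invalid step happens to hold, and whenever no action probability more than doubles in one update.
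\end{abstract}

\section{Introduction}
\label{sec:intro}
In cooperative multi-agent reinforcement learning (MARL), the number of joint actions is exponential in the number $N$ of agents. One would therefore like each agent to improve only its own policy. \citet{zhao2023local} analyze such a version of proximal policy optimization (PPO) \citep{ppo}, in which every agent conditions on the actions of its predecessors. Their main result, Theorem~4.5, bounds the optimality gap after $K$ iterations by
\begin{equation}
\label{eq:original}
\gO\left(\frac{B\sqrt N}{1-\gamma}\sqrt{\frac{N\log|\gA|+\sum_{k,m}(\Delta_k^m+\delta_k^m)}{K}}\right).
\end{equation}
Here $B$ bounds the value estimates, and $\Delta_k^m,\delta_k^m$ measure the errors of agent $m$ at iteration $k$.

The original proof introduces two idealized updates per agent and compares them with the actual update through several lemmas on KL divergences and error propagation. This prompts a question:
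\begin{center}
\emph{Can the bound be read off directly from the update that the algorithm performs?}
\end{center}

It can. We bound each agent's local advantage by the logarithm of the ratio of its new and old action probabilities, plus error terms. The advantages telescope over agents, and the logarithms telescope over iterations.

\paragraph{Our contributions.}
First, we give a short, self-contained proof of \eqref{eq:original} for the same algorithm, with the same hypotheses, parameters and error terms (Theorem~\ref{thm:main}). We also prove the accompanying $\gO(T^{-1/4})$ estimate for the sub-problem solver.

Second, we make the constant in \eqref{eq:original} explicit. The original statement does not say what it may depend on. The original proof arrives at $\sqrt2$, but its Lemma~B.4 bounds a maximum over actions by an on-policy mean, which is not valid. We obtain $\sqrt2$ whenever the conclusion of that lemma holds. In every case we obtain a constant bounded in terms of the parameter radius $R$ alone. The $\gO(T^{-1/4})$ term of the original theorem already hides a dependence on $R$.

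Third, we show that this dependence is necessary and that ours has the optimal order (Theorem~\ref{thm:lower}). Thus the one reading of \eqref{eq:original} that we do not prove, with an absolute constant and no further condition, is false.

\paragraph{Organization.}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the pointwise inequality, the algorithm and the main theorem. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:con} concludes. All proofs are in the Appendix. The separate off-policy algorithm of \citet[Section~5]{zhao2023local} is not considered.

\section{Related Work}
\label{sec:related}
\paragraph{Exponential weights}
Telescoping a log-normalizer is the classical way to analyze exponential weights \citep{freund1997}. The version based on Hoeffding's lemma is in \citet[Theorem~2.2]{cesa2006}, and our Lemma~\ref{lem:point} is one step of that argument with a perturbation added. Applying such a regret bound at every state of a Markov decision process goes back to \citet{evendar2009}.

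\paragraph{Policy optimization}
The performance difference lemma is due to \citet{kakade2002}. We need only its stationary form, used by \citet{liu2019}, and we reprove it. The analysis of \citet{liu2019} is the model for that of \citet{zhao2023local}. However, \citet{liu2019} fit the policy on \emph{uniformly} sampled actions and pay a factor $|\gA|$ to pass to a maximum over actions. That step does not carry over to on-policy sampling.

\citet{agarwal2021} give a short regret lemma based on smoothness, whose bound involves the norm of the update direction in place of $B$. \citet{yuan2023} and \citet{alfano2023} treat inexact updates through the three-point descent lemma. Measuring the regression residual under the \emph{next} policy, as we do, occurs in that line of work. For example, Assumption~(A2) of \citet{alfano2023} asks the sampling distribution to cover the next policy.

\paragraph{Policy optimization for MARL}
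The telescoping over agents is the advantage decomposition of \citet{kuba2022}. The algorithm, the error terms and the form of the bound are those of \citet{zhao2023local}. We know of no other proof of their theorem.

\paragraph{Failures of on-policy updates}
\citet{hsu2020} show empirically that one PPO update can move a good policy into a region of low reward. \citet{huang2026} study coverage collapse for policy optimization in post-training. We claim no novelty for this general phenomenon. The role of our example is to determine the constant in \eqref{eq:original}.

\section{Preliminaries}
\label{sec:prelim}
\paragraph{Setup}
A cooperative Markov game has $N$ agents, a finite state space, a finite action set $\gA$ per agent with $|\gA|\ge2$, a transition kernel, a common reward $r(s,\rva)\in[0,1]$ and a discount factor $\gamma\in[0,1)$. We write $\rva^{1:m}=(a^1,\dots,a^m)$ and factor a joint policy as
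\[
\bpi(\rva|s)=\prod_{m=1}^N\pi^m(a^m|s,\rva^{1:m-1}).
\]
The product of the first $m$ factors is $\bpi^{1:m}$. The discounted value and action value functions are $V_\bpi$ and $Q_\bpi$. Fix an optimal policy $\bpi_*$ with a stationary state distribution $\nu_*$, and let $\E_*$ denote expectation over $(s,\rva)\sim\nu_*\bpi_*$. The objective is $J(\bpi)=\E_*V_\bpi$.

\paragraph{Notations}
The inner product over $\gA$ is $\ip{\cdot}{\cdot}$. For a function $f$ of $(s,\rva^{1:m})$, the expression $\ip{\pi^m}{f}$ averages out $a^m$ and is a function of $(s,\rva^{1:m-1})$. The multi-agent action value functions are given by
\[
Q_\bpi^{1:N}=Q_\bpi,\qquad Q_\bpi^{1:m-1}=\ip{\pi^m}{Q_\bpi^{1:m}},\qquad\text{so that}\qquad Q_\bpi^{1:0}=V_\bpi .
\]
Sums over $k$ and $m$ run over $0\le k<K$ and $1\le m\le N$.

\section{Multi-Agent PPO}
\label{sec:main}
The analysis rests on the following inequality. In it, $u$ is the intended change of the logits and $w$ is an arbitrary error.

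\begin{lemma}
\label{lem:point}
Let $p$ be a positive probability vector on $\gA$, let $u,w:\gA\to\sR$ with $|u|\le b$, and let $p'\propto p\,e^{u+w}$ be a probability vector. Then for every $a\in\gA$,
\[
u(a)-\ip pu\le\log\frac{p'(a)}{p(a)}+\frac{b^2}{2}+\ip{p'}{w}-w(a).
\]
\end{lemma}

\paragraph{Parametrization}
Features $\psi(s,\rva^{1:m})\in\sR^d$ satisfy $\|\psi\|\le1$, and parameters lie in $\Theta=\{\theta:\|\theta\|\le R\}$. At iteration $k$, agent $m$ uses the policy $\pi_k^m\propto\exp(\psi^\top\theta_k^m)$. The resulting joint policy $\bpi_k$ has stationary state distribution $\nu_k$. We put $\sigma_k=\nu_k\bpi_k$ and write $\|\cdot\|_k$ for the norm of $L_2(\sigma_k)$.

\subsection{Policy Improvement and Evaluation}
We recall Algorithm~1 of \citet{zhao2023local}. Given a penalty parameter $\beta>0$, put $h=1/(\beta\sqrt K)$, which is their $\beta_k^{-1}$.

\paragraph{Policy Improvement}
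Given an estimate $\hat Q_k^m$ of $Q_{\bpi_k}^{1:m}$, agent $m$ computes $\theta_{k+1}^m\in\Theta$ by $T$ steps of projected SGD with stepsize $\eta$ (Appendix~\ref{app:solver}) on the loss
\[
L_k^m(\theta)=\big\|\psi^\top(\theta-\theta_k^m)-h\hat Q_k^m\big\|_k^2 .
\]
The residual is $w_k^m=\psi^\top(\theta_{k+1}^m-\theta_k^m)-h\hat Q_k^m$, and $\epsilon_k^m$ denotes any upper bound on $\|w_k^m\|_k$. By the definition of the residual,
\begin{equation}
\label{eq:update}
\pi_{k+1}^m\propto\pi_k^m\exp\big(h\hat Q_k^m+w_k^m\big).
\end{equation}
The approximation error of the class is $\epsilon_{approx}=\max_{k,m}\min_{\theta\in\Theta}L_k^m(\theta)^{1/2}$.

\paragraph{Policy Evaluation}
Any estimator with the following properties is allowed.
\begin{assumption}
\label{ass:est}
For all $k$ and $m$, we have $\|\hat Q_k^m-Q_{\bpi_k}^{1:m}\|_k\le\xi_k^m$ and $|\hat Q_k^m|\le B$.
\end{assumption}

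\paragraph{Algorithm}
Start from $\theta_0^m=0$. For $k=0,\dots,K-1$, perform evaluation and improvement for $m=1,\dots,N$. The output $\bar\bpi$ is drawn uniformly from $\bpi_0,\dots,\bpi_{K-1}$, and $J(\bar\bpi)$ stands for $\frac1K\sum_kJ(\bpi_k)$.

\subsection{Theoretical Analysis}
\begin{definition}
For $0\le m\le N$, the concentrability coefficients, taken to be finite, are
\[
\phi_k^m=\left\|\frac{d(\nu_*\bpi_*^{1:m})}{d(\nu_k\bpi_k^{1:m})}\right\|_k .
\]
The error terms in \eqref{eq:original} are
\[
\Delta_k^m=\sqrt2\,(\phi_k^m+\phi_k^{m-1})(\epsilon_k^m+h\xi_k^m),\qquad \delta_k^m=2\phi_k^{m-1}\epsilon_k^m .
\]
Finally, $\kappa$ is the largest value of the ratio $\pi_{k+1}^m/\pi_k^m$ over all $k$, $m$ and $(s,\rva^{1:m})$.
\end{definition}
Each logit moves by at most $\|\theta_{k+1}^m-\theta_k^m\|$, so $1\le\kappa\le\exp(2\max_{k,m}\|\theta_{k+1}^m-\theta_k^m\|)\le e^{4R}$.

\begin{theorem}
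\label{thm:main}
Let Assumption~\ref{ass:est} hold, and set $\beta=\sqrt{NB^2/(2S)}$ for a number $S>0$.
\begin{enumerate}
\item[(i)] On every run with $N\log|\gA|+\sum_{k,m}(\Delta_k^m+\delta_k^m)\le S$,
\begin{equation}
\label{eq:main}
J(\bpi_*)-J(\bar\bpi)\le C\,\frac{B\sqrt N}{1-\gamma}\sqrt{\frac SK},
\end{equation}
where $C=(1+\min\{\kappa,R/S\})/\sqrt2\le1+2R$.
\item[(ii)] On such a run, \eqref{eq:main} holds with $C=\sqrt2$ if $\kappa\le2$, or if
\begin{equation}
\label{eq:sup}
\E_*\max_{a^m}|w_k^m(s,\rva^{1:m-1},a^m)|\le\delta_k^m\qquad\text{for all }k,m.
\end{equation}
\item[(iii)] Set $\eta=R/(G\sqrt T)$ with $G=2(R+h/(1-\gamma))$. With probability at least $1-\zeta$, one may take $\epsilon_k^m=\epsilon_{approx}+\gO(T^{-1/4})$ for all $k,m$. The implied constant depends only on $R$, $G$, $hB$ and $\log(NK/\zeta)$.
\end{enumerate}
\end{theorem}

When the condition on $S$ is an equality, $\beta$ is the original choice, and parts (i) and (iii) are the two assertions of \citet[Theorem~4.5]{zhao2023local}. Their Lemma~B.4 claims \eqref{eq:sup}, even with $\delta_k^m/2$ on the right. Part (ii) therefore covers every case in which their argument is valid, with the same constant. In particular, error-free updates give the gap $\frac{NB}{1-\gamma}\sqrt{2\log|\gA|/K}$.

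\begin{remark}
\label{rem:repair}
The proof also gives $C=\sqrt2$, with neither condition in (ii), once $\delta_k^m$ is replaced by $\kappa\delta_k^m/2$ in the condition on $S$. Only this one error term needs correcting.
\end{remark}

\begin{remark}
\label{rem:radius}
The two branches of the minimum in (i) have different uses. The branch $\kappa$ is the convergence guarantee. The branch $R/S$ gives the worst-case order of the constant, but its proof bounds $J(\bpi_*)$ itself, so it says nothing about learning. It does show that, for a fixed game with $J(\bpi_*)>0$, the expression in \eqref{eq:original} can tend to zero only if $R\to\infty$.
\end{remark}

\subsection{Comparison with the Original Proof}
The original argument imports the performance difference lemma and the advantage decomposition, and solves a KL-regularized problem to define its idealized policies. It then proves a sup-norm lemma, an error propagation lemma and a one-step descent lemma (B.4--B.6), and concludes with the inequalities of Pinsker, H\"older and Young.

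Here Lemma~\ref{lem:point}, whose proof is a single chain of inequalities, is applied directly to \eqref{eq:update}. What remains is Cauchy--Schwarz and summation. No intermediate policy or KL divergence appears. The residual is only ever averaged, so no sup-norm estimate is required.

\section{The Constant Must Depend on the Radius}
\label{sec:lower}
An on-policy regression barely sees an action that the current policy has almost abandoned. One update can thus restore a bad action while all the measured errors stay tiny. This already happens with one agent.

\begin{theorem}
\label{thm:lower}
For every large integer $j$ there are a one-state game with $N=1$, $|\gA|=3$ and $\gamma=0$, features in $\sR^2$, and an estimator with $B=2$, with the following property. Run the algorithm with $K=3j^2$, $R=9j$, $\beta=1/\sqrt3$ and $\eta$ as in Theorem~\ref{thm:main}. With probability tending to one as $T\to\infty$, there are valid error bounds $\epsilon_k^1,\xi_k^1$, independent of $k$, such that
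\[
\sum_k(\Delta_k^1+\delta_k^1)<e^{-j/3}\qquad\text{and yet}\qquad J(\bpi_*)-J(\bar\bpi)>\frac1{13}.
\]
\end{theorem}

In this example $S=6$ satisfies the condition of Theorem~\ref{thm:main} and gives exactly $\beta=1/\sqrt3$. The condition can be made an equality by enlarging $\xi_0^1$, which is only an upper bound. The right side of \eqref{eq:main} equals $18\sqrt2\,C/R$. Any valid constant must therefore satisfy $C\ge R/331$, which matches $C\le1+2R$ up to an absolute factor.

The example also shows that the factor $\kappa\le e^{4R}$ in Remark~\ref{rem:repair} cannot be replaced by a subexponential function of $R$. Indeed, $S=6$ remains admissible after all error terms are multiplied by $e^{R/27}$.

\section{Conclusion}
\label{sec:con}
The global optimality bound for multi-agent PPO follows from one perturbed exponential weights inequality, summed over agents and iterations. Its constant is absolute when consecutive policies have bounded ratios, and is of order $R$ in the worst case.

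\appendix

\section{Sub-problem Solver for Section~\ref{sec:main}}
\label{app:solver}
This is Algorithm~3 of \citet{zhao2023local}. Given the past and the function $\hat Q_k^m$, draw $z_0,\dots,z_{T-1}$ independently from the law of $(s,\rva^{1:m})$ under $\sigma_k$. Starting from $\theta(0)=0$, set
\[
g_t=2\psi(z_t)\Big(\psi(z_t)^\top\big(\theta(t)-\theta_k^m\big)-h\hat Q_k^m(z_t)\Big),\qquad
\theta(t+1)=\Pi_\Theta\big(\theta(t)-\eta g_t\big),
\]
where $\Pi_\Theta$ is the Euclidean projection. The output is $\theta_{k+1}^m=\frac1T\sum_{t=1}^T\theta(t)$.

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Let $Z=\ip p{e^{u+w}}$. By Jensen's inequality and Hoeffding's lemma,
\[
Ze^{-\ip{p'}w}\le Z\ip{p'}{e^{-w}}=\ip p{e^u}\le e^{\ip pu+b^2/2}.
\]
(The last step holds because the second derivative of $t\mapsto\log\ip p{e^{tu}}$ is a variance of $u$, hence at most $b^2$.) Take logarithms and substitute $\log Z=u(a)+w(a)-\log\frac{p'(a)}{p(a)}$.
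\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (i) and (ii)]
Since $\nu_*$ is stationary, $\E_*Q_\bpi=\E_*r+\gamma J(\bpi)$ for every $\bpi$. The case $\bpi=\bpi_*$ gives $\E_*r=(1-\gamma)J(\bpi_*)$, and hence
\begin{equation}
\label{eq:pd}
\E_*[Q_\bpi-V_\bpi]=(1-\gamma)\big(J(\bpi_*)-J(\bpi)\big).
\end{equation}
For any function $f$ of $(s,\rva^{1:m})$, changing measure to $\sigma_k$ and using Cauchy--Schwarz gives
\begin{equation}
\label{eq:cs}
\E_*|f|\le\phi_k^m\|f\|_k,\qquad \E_*\ip{\pi_k^m}{|f|}\le\phi_k^{m-1}\|f\|_k .
\end{equation}

Put $c_k^m=\hat Q_k^m-Q_{\bpi_k}^{1:m}$. Lemma~\ref{lem:point}, applied to \eqref{eq:update} with $u=h\hat Q_k^m$, says that at every $(s,\rva)$,
\[
h\big(Q_{\bpi_k}^{1:m}-Q_{\bpi_k}^{1:m-1}\big)\le\log\frac{\pi_{k+1}^m}{\pi_k^m}+\frac{h^2B^2}2+\ip{\pi_{k+1}^m}{w_k^m}+\Big[h\ip{\pi_k^m}{c_k^m}-hc_k^m-w_k^m\Big].
\]
Sum over $m$ and $k$, and take $\E_*$. The left side telescopes in $m$ to $h(Q_{\bpi_k}-V_{\bpi_k})$. The logarithms add up to $\log(\bpi_K/\bpi_0)\le N\log|\gA|$, because $\bpi_0$ is uniform. By \eqref{eq:cs}, the bracket has mean at most $\Delta_k^m$. Writing $\rho_k^m=\E_*\ip{\pi_{k+1}^m}{w_k^m}$ and using \eqref{eq:pd}, we obtain
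\begin{equation}
\label{eq:master}
(1-\gamma)hK\big(J(\bpi_*)-J(\bar\bpi)\big)\le\frac{NKh^2B^2}2+N\log|\gA|+\sum_{k,m}(\Delta_k^m+\rho_k^m).
\end{equation}

It remains to read off the constants. The choice of $\beta$ gives $NKh^2B^2/2=S$, so $S/(hK)=B\sqrt{NS/(2K)}$. Thus a bound $\lambda S$ on the left side of \eqref{eq:master} yields \eqref{eq:main} with $C=\lambda/\sqrt2$. By \eqref{eq:cs},
\[
\rho_k^m\le\kappa\,\E_*\ip{\pi_k^m}{|w_k^m|}\le\kappa\,\delta_k^m/2 .
\]
So $\lambda=1+\kappa$ is always valid, and $\lambda=2$ is valid in the setting of Remark~\ref{rem:repair}. Under either condition in (ii) we have $\rho_k^m\le\delta_k^m$, so again $\lambda=2$ is valid.

For the branch $R/S$, sum the identity $hQ_{\bpi_k}=\psi^\top(\theta_{k+1}^N-\theta_k^N)-w_k^N-hc_k^N$ over $k$. Using $\E_*Q_{\bpi_k}\ge\E_*r$ and \eqref{eq:cs},
\[
(1-\gamma)hKJ(\bpi_*)\le h\sum_k\E_*Q_{\bpi_k}\le\E_*\psi^\top\theta_K^N+\sum_k\Delta_k^N\le R+S .
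\]
As $J(\bar\bpi)\ge0$, the value $\lambda=1+R/S$ is valid too. Finally, $S\ge\log2$ gives $C\le1+2R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (iii)]
This is the standard online-to-batch argument \citep{zinkevich2003,cesa2004}. Fix $k,m$ and condition on everything before the solver is called. Let $\theta^\circ$ minimize $L=L_k^m$ over $\Theta$, and put $X_t=g_t^\top(\theta(t)-\theta^\circ)$ and $H=2(2R+hB)$. Then $\|g_t\|\le H$ and $|X_t|\le2RH$. Since projection is nonexpansive,
\[
\|\theta(t+1)-\theta^\circ\|^2\le\|\theta(t)-\theta^\circ\|^2-2\eta X_t+\eta^2H^2,
\qquad\text{so}\qquad \sum_{t<T}X_t\le\frac{R^2}{2\eta}+\frac{\eta TH^2}2 .
\]
Let $\E_t$ denote expectation given $z_0,\dots,z_{t-1}$. By convexity, $L(\theta(t))-L(\theta^\circ)\le\E_tX_t$. The Azuma--Hoeffding inequality \citep{hoeffding1963,azuma1967} states that an adapted sequence with $|X_t|\le M$ satisfies $\sum_{t<T}(\E_tX_t-X_t)\le M\sqrt{2T\ell}$ with probability at least $1-e^{-\ell}$. Also $L(\theta(T))-L(\theta(0))\le RH$, as $L$ is $H$-Lipschitz on $\Theta$. By convexity again, with that probability,
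\begin{equation}
\label{eq:sgd}
L(\theta_{k+1}^m)-L(\theta^\circ)\le\frac R{\sqrt T}\left(\frac G2+\frac{H^2}{2G}+2H\sqrt{2\ell}\right)+\frac{RH}T .
\end{equation}
Choose $\ell=\log(NK/\zeta)$ and take a union bound over $k,m$. Since $\|w_k^m\|_k^2=L(\theta_{k+1}^m)$ and $L(\theta^\circ)\le\epsilon_{approx}^2$, taking square roots finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} The parameters give $h=1/j$. Put $n=2j^2$, $\tau=e^{-j}/\sqrt2$ and $\xi=6j^2\tau$, so that $\xi\le1$ for large $j$. The three actions have rewards $r=(1,1,0)$, and $\bpi_*$ plays action~$1$. Since $\gamma=0$, we have $Q_\bpi=r$ for all $\bpi$. The features are
\[
\psi(1)=\tfrac12(1,\tau),\qquad\psi(2)=\tfrac12(1,-\tau),\qquad\psi(3)=\tfrac12(0,1).
\]
In the coordinates $\theta=2(x,y)$, the logits are $(x+\tau y,\;x-\tau y,\;y)$. The estimator returns $r$ when $k\ne n$ and $(1+\xi,1-\xi,0)$ when $k=n$. Assumption~\ref{ass:est} holds with $B=2$ and $\xi_k^1=\xi$.

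\emph{Exact minimization.} Suppose first that every sub-problem is solved exactly. For $k\ne n$, the increment $(h,0)$ of $(x,y)$ has zero loss. Hence $(x_n,y_n)=(2j,0)$, and $\bpi_n=(p,p,2\tau^2p)$ for some $p<1/2$. At $k=n$, an increment $(u,v)$ has loss
\[
2p(u-h)^2+2p\tau^2\big[(v-6j)^2+v^2\big].
\]
The minimizer is $(h,3j)$, with loss $36p\tau^2j^2<9j^2e^{-2j}$. Thus $\epsilon_k^1=4je^{-j}$ is a strict upper bound on $\|w_k^1\|_k$ for all $k$, and
\[
(x_k,y_k)=(k/j,\,0)\quad(k\le n),\qquad (x_k,y_k)=(k/j,\,3j)\quad(n<k\le K).
\]
All these points have $\|\theta\|\le6\sqrt2\,j<R$, so the constraint is never active. Note that $w_n^1(3)=3j$ while $\delta_n^1=8je^{-j}$, so \eqref{eq:sup} fails.

For $k\le n$ we have $\bpi_k(1)\ge1/3$. For $k>n$ we have $2j<x_k\le3j=y_k$, so for large $j$,
\[
\bpi_k(1)\ge\frac1{2+e^j},\qquad\bpi_k(3)\ge\frac1{1+2\cosh(3j\tau)}\ge\frac14 .
\]
Now $\phi_k^0=1$, $\phi_k^1=\bpi_k(1)^{-1/2}=\gO(e^{j/2})$ and $\epsilon_k^1+h\xi=\gO(je^{-j})$, with absolute constants. For large $j$ it follows that
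\[
\sum_k(\Delta_k^1+\delta_k^1)=\gO(j^3e^{-j/2})<e^{-j/3},\qquad
J(\bpi_*)-J(\bar\bpi)=\frac1K\sum_k\bpi_k(3)\ge\frac{j^2-1}{12j^2}>\frac1{13}.
\]

\emph{Passing to SGD.} Fix $j$. The features span $\sR^2$, and every action has probability at least $e^{-2R}/3$. The losses $L_k^1$ are therefore strongly convex, uniformly in $\theta_k^1\in\Theta$. So the minimizer over $\Theta$ is unique and depends continuously on $\theta_k^1$. By \eqref{eq:sgd} and strong convexity, its distance from the SGD output tends to zero in probability as $T\to\infty$. By induction on $k\le K$, the iterates converge in probability to those computed above. The bounds on $\|w_k^1\|_k$ and the two conclusions are strict inequalities between continuous functions of the iterates, so they hold with probability tending to one.
\end{proof}

\end{document}
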